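# Ladder and Sweep: A Short Proof of the Column Bounds for Robust Grid-Based Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Geft, Zhang, Yu, and Bekris (2026). Labeled loads enter an $r\times c$ grid through its bottom side in a known order. Once all are stored, they leave in an order that may invert any two loads planned at most $k$ positions apart. The theorem says that $3k+3$ columns suffice to avoid relocations, and that $2k+3$ are necessary in the worst case for a full grid with at least two rows. The original upper bound rests on an earlier three-column algorithm, whose analysis distinguishes six kinds of placements. We replace that algorithm with two steps: stack conflicting pairs of loads, then sort everything else into the remaining cells. One extremal property verifies both steps. The construction takes linear time and covers every width $c\ge 3k+3$, up to full capacity.

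```
      (a)                  (b)
  [3] [9]  7            9   8   7
  [2] [8]  6           [2] [3]  5
  [1] [5]  4           [1] [6]  4
   open side            open side
```

**Figure 1:** The three-column construction for departure order $(1,\dots,9)$. Bracketed loads form the *ladder*, and the *sweep* places the others in increasing order. (a) For arrivals $(4,1,7,6,3,2,9,8,5)$, the ladder reaches the top. (b) For arrivals $(9,8,7,5,4,2,3,1,6)$, no conflict remains after two rows, and the sweep passes over the ladder.

## Introduction

A storage area without aisles makes full use of its floor space, but its loads block one another. When a facility first receives a batch of loads and later dispatches it, each load needs a cell that is reachable both on arrival and on departure. Otherwise, some load must be *relocated*. Choosing the cells is harder when the departure order can change after storage.

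Geft et al. (2026) showed that the width of the open side governs how much change can be tolerated. If only loads planned at most $k$ positions apart can depart out of order, then a full grid with at least two rows needs between $2k+3$ and $3k+3$ columns in the worst case. Their upper bound is a brief reduction to the case $k=0$, $c=3$, for which they cite Geft, Bekris, and Yu (2025). Most of the work lies in that cited result. This paper asks how much of that work is needed.

**Contribution.** We prove both bounds from the definitions, assuming no earlier result.

**Upper bound.** Two loads *conflict* if the one that arrives first is also planned to depart first. We stack conflicting pairs in two columns and sort all other loads into the remaining cells (Figure 1). A load placed by this sweep can normally use the cell of a neighbor swept before it, both to enter and to leave. If the two conflict, then the stack of pairs has reached the top and provides the way in. The resulting theorem holds for all $c\ge 3k+3$, whereas the original proof is written for $c=3k+3$.

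**Lower bound.** For a full grid with $r\ge2$ and $c\le 2k+2$, we let loads $1,\dots,c+1$ arrive last, in that order. Examining one load then gives a contradiction.

## Related Work

Dense grids appear in puzzle-based storage (Gue and Kim 2007), and ordered retrieval from stacks is the subject of the blocks relocation problem (Caserta, Schwarze, and Voß 2012). The model used here is due to Geft, Bekris, and Yu (2025), and its robust version to Geft et al. (2026). Zhang et al. (2026) use the resulting arrangements as input to multi-robot planning.

The closest argument is Theorem 1 of Geft, Bekris, and Yu (2025, arXiv version), which is the only earlier proof of the three-column result known to us. Its first stage compares the unplaced load that departs first with the one that arrives last. Distinct loads go side by side in the first two columns, and a load playing both roles goes in the third. When a column fills up, a second stage applies one of two completion procedures. Three kinds of placements are verified in each stage.

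Our ladder uses their pairing idea, and it selects the same pairs for as long as their first stage runs. The simplification comes from choosing all the pairs first and letting the other loads spread beyond the third column. A single sweep then replaces the third-column rule and both completion procedures. Their construction also gives nearly straight access paths, a property that is not part of the column bounds and is not claimed here.

Several other ideas are borrowed and proved again below. The adjacency conditions come from the two papers of Geft and coauthors. The reduction by congruence classes is from the 2026 paper, as is the obstruction in the lower bound, namely that a cell above the bottom row has at most one neighbor in that row. Our treatment of leftover columns adapts the sorted columns in Theorem 3 of the 2025 paper.

## Problem Definition

The storage area $W$ is a grid with $r$ rows, numbered from the bottom, and $c$ columns. It receives loads $1,\dots,n$, where $n\le rc$. It is at *full capacity* if $n=rc$. An *arrangement* assigns the loads to distinct cells. Two loads are *neighbors* if their cells share a side.

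**Load movement.** Loads move one at a time, horizontally or vertically, through empty cells. They enter and leave $W$ only through its bottom side. Moving a stored load without retrieving it is a *relocation*.

The loads arrive in a known order $A$, and $t(x)$ denotes the position of load $x$ in $A$. All arrivals precede all departures. The labels are chosen so that the planned departure order is $D=(1,\dots,n)$. Fix an integer $k\ge0$.

**Definition 1.** An ordering of the loads is a *$k$-bounded perturbation* of $D$ if $u$ precedes $x$ whenever $u\le x-k-1$.

The actual departure order is such a perturbation and is unknown during storage. Hence one arrangement must serve all of them.

**Definition 2.** A *zero-relocation solution* is an arrangement that can be filled in the order $A$, and emptied in every $k$-bounded perturbation of $D$, without relocations.

## Analysis of Solutions Without Relocations

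We first express the problem through conditions on neighbors. We then meet these conditions in three columns for $k=0$ and derive the two bounds.

### Preliminary analysis

**Definition 3.** An arrangement is *valid* if every load $x$ outside the bottom row has

- **(D)** a neighbor $u$ with $u\le x-k-1$, and
- **(A)** a neighbor $v$ with $t(v)>t(x)$.

The two neighbors may coincide.

**Proposition 1 (Adjacency conditions).** *Every valid arrangement is a zero-relocation solution. At full capacity, the converse also holds.*

*Proof.* Start at a load $x$ of a valid arrangement and repeatedly step to a neighbor given by (D). The labels decrease, so the walk reaches the bottom row. Every load after $x$ on this walk is at most $x-k-1$, so it has left by the time $x$ departs. Likewise, stepping to neighbors given by (A) leads to the bottom row through cells that are still empty when $x$ arrives.

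Conversely, take a zero-relocation solution at full capacity and a load $x$ outside the bottom row. It enters its cell from an adjacent cell that is filled later, which gives (A). Now retrieve the loads up to $x-k-1$ in increasing order, then $x$, then the rest in increasing order. This is a $k$-bounded perturbation. In it, $x$ leaves through an adjacent cell that has already been vacated, which gives (D). ∎

### Filling three columns

**Definition 4.** A pair of loads $(u,v)$ is a *conflict* if $u<v$ and $t(u)<t(v)$.

**Observation 1.** *A set of loads that contains a conflict contains an **extreme** conflict $(x,y)$, meaning that $x\le u$ and $t(y)\ge t(v)$ for every conflict $(u,v)$ in the set.*

*Proof.* Choose a conflict $(x,v)$ with $x$ minimum and a conflict $(u,y)$ with $t(y)$ maximum. Then $x\le u<y$ and $t(x)<t(v)\le t(y)$, so $(x,y)$ is a conflict too. ∎

**Lemma 1 (Three columns).** *Any set of at most $3r$ loads can be arranged in an $r\times3$ grid so that every load outside the bottom row has a smaller neighbor and a later-arriving neighbor.*

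*Proof.* Call the columns $C_1,C_2,C_3$, from left to right.

**Algorithm.**

1. *Ladder.* For $i=1,\dots,r$, as long as the unplaced loads contain a conflict, take their extreme conflict $(x_i,y_i)$. Put $x_i$ in row $i$ of $C_1$ and $y_i$ in row $i$ of $C_2$.
2. *Sweep.* Put the remaining loads in the empty cells in increasing order, filling $C_3$, then $C_2$, then $C_1$, each from the bottom up.

**Correctness.** By extremality, every conflict $(u,v)$ whose loads are both unplaced after round $i$ satisfies

$$x_i<u \qquad\text{and}\qquad t(y_i)>t(v). \tag{$*$}$$

Consider a ladder row $i>1$. As $(x_i,y_i)$ is a conflict, $x_i$ is a smaller neighbor of $y_i$, and $y_i$ is a later-arriving neighbor of $x_i$. The row below supplies the other two neighbors, since $(*)$ gives $x_{i-1}<x_i$ and $t(y_{i-1})>t(y_i)$.

Now consider a swept load $v$ in a row $i>1$. It has a neighbor $u$ that was swept before it: the load below it if $v$ is in $C_3$, and the load to its right otherwise. Thus $u<v$, and $u$ also arrives later unless $(u,v)$ is a conflict. If $(u,v)$ is a conflict, the ladder never ran out of conflicts, so it fills $C_1$ and $C_2$. Then $v$ lies in $C_3$ next to $y_i$, and $t(y_i)>t(v)$ by $(*)$. ∎

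### Bounds on the number of columns

**Theorem 1 (Upper bound).** *If $r\ge1$, $c\ge3k+3$, and $n\le rc$, then every arrival order has a zero-relocation solution.*

*Proof.* Let $m=\lfloor c/3\rfloor\ge k+1$ and $N=3mr$. By Proposition 1, it suffices to find a valid arrangement.

**Strips.** For $j=1,\dots,m$, let $S_j$ consist of the loads that are at most $N$ and congruent to $j$ modulo $m$. Then $|S_j|\le 3r$. Arrange each $S_j$ in its own strip of three consecutive columns using Lemma 1. Distinct loads in a strip differ by at least $m\ge k+1$, so the neighbors provided by the lemma satisfy (D) and (A). This proves the theorem when $c=3m$, and in particular when $c=3k+3$.

**Leftover columns.** Otherwise, one or two columns remain. Order the strips so that $S_1$ is leftmost and, if $m\ge2$, $S_2$ is rightmost. Put one leftover column to their left, for the loads in $\{N+1,\dots,N+r\}$. Put the other, if present, to their right, for the loads above $N+r$. Fill each from the bottom in reverse arrival order, which gives (A).

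If either column is used, then $n>N$ and all strips are full. A load in the left column is at least $N+1$, and its neighbor in the strip is at most $N+1-m$. A load in the right column is at least $N+2$, and its neighbor in the strip is at most $N+2-m$. This gives (D). ∎

**Remark 1.** The arrangement can be computed in $O(n)$ time, using the joint scan of Geft, Bekris, and Yu (2025) to find the extreme conflicts. In each class, keep pointers to the smallest and the last-arriving loads that have been neither placed nor skipped. If these coincide, that load is in no remaining conflict and is skipped until the sweep. Otherwise, they form the extreme conflict. Each pointer traverses its list once.

**Theorem 2 (Lower bound).** *If $r\ge2$, $c\le2k+2$, and $n=rc$, then some arrival order has no zero-relocation solution.*

*Proof.* Since $n\ge c+1$, we can let $A$ end with $1,2,\dots,c+1$. Suppose that a zero-relocation solution exists. It is valid by Proposition 1. The loads $1,\dots,c+1$ do not all fit in the bottom row, so let $x$ be the largest of them outside it.

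By (A), $x$ has a neighbor $v$ with $x<v\le c+1$. This neighbor is in the bottom row by the choice of $x$. It also follows that $x\le c\le2k+2$, so (D) gives a neighbor $u\le x-k-1\le k+1$. No load is at most $u-k-1$, so $u$ is in the bottom row as well. Thus $x$ has two distinct neighbors in the bottom row, which is impossible for a cell above that row. ∎

## Conclusion

The upper bound of $3k+3$ columns follows from stacking extreme conflicts and sorting the remaining loads, separately in each congruence class. The lower bound of $2k+3$, for full grids with at least two rows, follows from examining one load. Setting $k=0$ recovers the exact three-column threshold of Geft, Bekris, and Yu (2025). Whether $2k+3$ columns always suffice for $k\ge1$, as asked by Geft et al. (2026), is not settled here.
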